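# The Regrouping Threshold of Semi-Decentralized Federated Edge Learning on Non-Convex, Non-IID Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized federated edge learning (SD-FEEL) averages models within clusters of clients and then among neighboring edge servers. A random cluster of $n$ clients is commonly expected to be $n$ times less heterogeneous than one client. We show that for non-convex local losses, the worst-case error enjoys this reduction only if the clusters are redrawn, and we determine how often. We consider $C$ equally weighted clients in equal clusters, a constant learning rate $\eta$, and symmetric positive semidefinite mixing with spectral gap $\gamma$ after every $\tau\ge2$ iterations. Let $L$ be the smoothness, $\kappa$ the degree of non-IIDness, and $\theta=\eta L\tau\le\gamma/4$. Random regrouping with period at most $\gamma/(4\theta^2)$ rounds divides the inter-cluster error term $\theta^2\kappa^2/\gamma^2$ by at least $n$. Conversely, one instance of dimension $O(C^2)$ forces error $\Omega(\theta^2\kappa^2/\gamma^2)$ for *every* fixed clustering. This holds for small learning rates and long runs on rings, tori and fully connected networks, and it disproves a published guarantee for hierarchical SGD with random grouping. For sufficiently small learning rates, a second instance, of exponential dimension, forces the same error once the period exceeds $\gamma/\theta^2$ by a factor of order $\log C$.

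## I. Introduction

Federated edge learning lets client nodes train a model through a nearby edge server. Since one server reaches few clients, several clusters usually cooperate, either through the Cloud [2] or by exchanging models with their neighbors [3]. Sun *et al.* [1] analyzed the latter architecture, called SD-FEEL, on non-IID data. For $L$-smooth losses with degree of non-IIDness $\kappa$, their bound on the average squared gradient contains a term of order
$$\theta^2\kappa^2/\gamma^2,\qquad \theta=\eta L\tau. \tag{1}$$
Here $\eta$ is the learning rate, $\tau$ is the number of iterations between inter-cluster aggregations, and $\gamma$ is the spectral gap of one such aggregation. The same order follows from the general theory in [4].

The term (1) gives no credit to clustering, as it depends on neither the cluster size nor the frequency of intra-cluster aggregation. Yet a cluster should represent the whole population better than one client does. Wang *et al.* [5] showed that at any fixed model, random clusters of size $n$ reduce the mean squared gradient dissimilarity by a factor of about $n$. They stated a corresponding non-convex guarantee, the "sandwich" bound, to explain why local aggregation helps. Data-aware designs [6], [7] pursue the same goal by choosing which nodes average with each other.

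However, the iterates depend on the clusters, so a statement about a fixed model need not apply to them. The role of such independence is noted for randomly partitioned data in [8]. It also separates the non-convex guarantees for shuffling once and for reshuffling in [9]. This leaves two questions. Does clustering reduce (1)? If fresh clusters are needed, how often must they be drawn?

We answer both for equal clusters, a constant learning rate, and symmetric positive semidefinite mixing. The lower bounds are summarized here for $\tau\ge2$ and for topologies whose slowest mode is spread over the servers, such as rings, tori and fully connected networks.

- Random regrouping with period at most $\gamma/(4\theta^2)$ rounds reduces the inter-cluster part of (1) by a factor of at least $n$, provided $\theta\le\gamma/4$ (Theorem 1).
- No fixed clustering improves the worst-case order of (1) for small learning rates and long runs. One instance of dimension $O(C^2)$, with a convex global loss, defeats all clusterings of $C$ clients, even those chosen with full knowledge of the data (Theorem 2). Hence [5, Theorem 2] is false for a grouping that is drawn once.
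- The period $\gamma/\theta^2$ is optimal up to a factor $O(\log C)$, for sufficiently small learning rates and unrestricted dimension (Theorem 3). For a fixed system with exact gradients, order $\varepsilon^{-1}$ regroupings in order $\varepsilon^{-3}$ rounds are thus necessary and sufficient to obtain the resulting speedup at accuracy $\varepsilon$ (Corollary 1).

The lower bounds rest on the fact that model averaging slowly *increases* the disagreement between the current clusters. Second-order drift of this type is known from meta-learning [10] and from local updates on quadratics [11], and slow motion of local SGD along a set of minimizers is studied in [12]. What is new here is a construction in which the drift finds a worst-case heterogeneity pattern for whichever clustering is in use. The influence of the spectrum beyond the gap on decentralized SGD is studied in [13], [14].

Section II describes the system. Section III states the upper and lower bounds, and Section IV applies them to the training latency. Section V concludes, and the longer proofs are in the Appendix.

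## II. Semi-Decentralized FEEL with Regrouping

### A. System

There are $D\ge2$ edge servers and $C=nD$ clients with equally large datasets. Client $i$ has loss $F_i:\mathbb R^M\to\mathbb R$, and the objective is $F=\frac1C\sum_iF_i$. An *association* $a$ assigns each client $i$ to a server $a(i)$, with $n$ clients per server.

### B. Training Algorithm

All servers start from the model $w_0$. Training has $R$ rounds of $\tau=\tau_1\tau_2$ iterations, so there are $K=R\tau$ iterations in total. At the start of a round, each client downloads the model of its current server. The round then follows [1].

*1) Local model update:* In iteration $k$, client $i$ subtracts $\eta$ times a stochastic gradient of $F_i$ from its model $w_k^{(i)}$.

*2) Intra-cluster model aggregation:* After every $\tau_1$ iterations, the models in each cluster are replaced by their average.

*3) Inter-cluster model aggregation:* At the end of the round, the servers apply a mixing matrix $P$ a total of $\alpha$ times. We write $W=P^\alpha$.

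The association may change between rounds. It has *period* $\rho$ if it can change only after rounds $\rho,2\rho,\dots$, and $\rho=\infty$ gives the algorithm of [1]. Under *random regrouping*, every association, including the first, is drawn uniformly and independently of the past.

As in [1], [5], the error is
$$\mathcal E=\frac1K\sum_{k=0}^{K-1}\|\nabla F(u_k)\|^2,\qquad u_k=\frac1C\sum_iw_k^{(i)}.$$

## III. Convergence Analysis

### A. Assumptions

**Assumption 1.** We have $F(w_0)-\inf F\le\Delta$, and the following hold for every client.

- (**Smoothness**) $\nabla F_i$ is $L$-Lipschitz.
- (**Gradient noise**) Given the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.
- (**Degree of non-IIDness**) $\|\nabla F_i(w)-\nabla F(w)\|\le\kappa$ for all $w$.

**Assumption 2.** $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_D\ge0$.

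Assumption 2 covers the matrix of [1] with any even $\alpha$. It also covers $W=\mathbf 1\mathbf 1^T/D$, which gives hierarchical SGD. Define $\gamma_j=1-\lambda_j$, $\gamma=\gamma_2$, and
$$\theta=\eta L\tau,\qquad h=\frac\theta\gamma,\qquad \Psi(\rho)=\frac1C\sum_{j=2}^D\frac{\min\{\rho,1/\gamma_j\}}{\gamma_j}\le\frac1{n\gamma^2}.$$

### B. Convergence with Regrouping

Let $e_k^2=\frac1C\sum_i\|w_k^{(i)}-u_k\|^2$ and $d_k=\frac1C\sum_i\nabla F_i(w_k^{(i)})$. We first bound the deviation of the local models from their mean.

**Lemma 1.** *Under Assumptions 1 and 2, suppose that random regrouping is used with*
$$\theta\le\gamma/4,\qquad \rho\le\gamma/(4\theta^2). \tag{2}$$
*Then*
$$\frac{L^2}K\sum_{k<K}\mathbb E e_k^2\le\frac1{2K}\sum_{k<K}\mathbb E\|d_k\|^2+\frac{5\eta L\sigma^2}{2C}+V,$$
*where*
$$V=40\eta^2L^2\sigma^2\big(\tau_1-1+\tau\Psi(1)\big)+80\eta^2L^2\kappa^2\big((\tau_1-1)^2+\tau^2\Psi(\rho)\big).$$
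*For associations chosen in any way from the losses and the past, the inequality holds when $\theta\le\gamma/4$, with $\Psi(\rho)$ replaced by $1/\gamma^2$.*

*Proof.* See Appendix B. $\square$

**Theorem 1.** *In both settings of Lemma 1,*
$$\mathbb E\,\mathcal E\le\frac{2\Delta}{\eta K}+\frac{4\eta L\sigma^2}{C}+V. \tag{3}$$

*Proof.* Aggregation and regrouping preserve the mean model, and $\|d_k-\nabla F(u_k)\|\le Le_k$. Smoothness therefore gives
$$\mathbb EF(u_{k+1})\le\mathbb E\Big[F(u_k)-\frac\eta2\|\nabla F(u_k)\|^2-\frac\eta2(1-\eta L)\|d_k\|^2+\frac{\eta L^2}2e_k^2\Big]+\frac{\eta^2L\sigma^2}{2C}.$$
Sum over $k$ and apply Lemma 1. The terms in $d_k$ can be dropped because $\eta L\le1/4$. $\square$

*Remark 1.* For hierarchical SGD, $\Psi(\rho)=(D-1)/C$. Thus (3) establishes the sandwich bound of [5], up to constants, when the period is at most $1/(4\theta^2)$. On a ring with the matrix of [1] and fixed even $\alpha$, we have $\sum_j\gamma_j^{-2}=O(\gamma^{-2})$. The inter-cluster term then falls by a factor of order $C$, the total number of clients.

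### C. Necessity of Regrouping

From now on, gradients are exact, Assumption 2 holds, and
$$\tau\ge2\quad\text{or}\quad\lambda_2\ge1/4. \tag{4}$$
Some such condition is needed, since $\tau=1$ and $\lambda_2=0$ give synchronous gradient descent. Let
$$\chi=\max\Big\{\frac{\|x\|^2}{D\|x\|_\infty^2}:Wx=\lambda_2x,\ x\ne0\Big\}\in[1/D,1].$$
A cosine eigenvector shows that $\chi\ge1/2$ for translation-invariant mixing on rings, tori and fully connected networks.

We use the following family of losses. In a *wall instance*, $w$ is split into three blocks $w_b$, and
$$F(w)=\sum_b\varphi_b\big(\operatorname{dist}(w_b,\mathcal K_b)\big),\qquad F_i=F+q_i-\frac1C\sum_lq_l.$$
The sets $\mathcal K_b$ are closed and convex, and $w_0\in\prod_b\mathcal K_b$. Each $\varphi_b'$ vanishes at zero and is bounded, strictly increasing and 1-Lipschitz on $[0,\infty)$. The $q_i$ have bounded derivatives of orders one to three. In particular, $F$ is convex and $w_0$ minimizes it.

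For an association $a$, let $\Pi$ be the $C\times C$ matrix that averages within clusters. Let $J=\mathbf 1\mathbf 1^T/C$ and $\hat W_{il}=(W_{a(i)a(l)}-1/D)/n$. Define
$$A_a=\frac\gamma C\Big[\frac{\tau_1-1}{2\tau}(I-\Pi)+\frac{\tau-1}{2\tau}(\Pi-J)+\sum_{m\ge1}\hat W^m\Big],$$
$$\Phi_a(w)=\frac12\sum_{i,l}(A_a)_{il}\langle\nabla q_i(w),\nabla q_l(w)\rangle.$$
The potential $\Phi_a$ measures gradient disagreement, with the most weight on modes that mix slowly. The next lemma shows that the mean model ascends it. The lemma uses the normalization $\theta=\eta\tau$ and $h=\theta/\gamma$.

**Lemma 2.** *Consider a wall instance and any sequence of associations. The following hold for small enough $h$. The threshold on $h$ and the implied constants depend only on the $\varphi_b$ and the derivative bounds of the $q_i$.*

*(i) At all times, $e_k=O(h)$, $\varphi_b'(\operatorname{dist}(u_{k,b},\mathcal K_b))=O(h)$, and $\|u_{k+1}-u_k\|=O(\eta h)$.*

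*(ii) If $a$ is used in rounds $r-m,\dots,r$, numbered from zero, then*
$$u_{(r+1)\tau}-u_{r\tau}=-\eta\sum_{k=r\tau}^{(r+1)\tau-1}f_k+\theta h\nabla\Phi_a(u_{r\tau})+O\big(\theta h(h+\lambda_2^m)\big), \tag{5}$$
*where $f_k=\frac1C\sum_i\nabla F(w_k^{(i)})$. Moreover, $\nabla\Phi_a$ is $O(1)$-Lipschitz.*

*Proof.* See Appendix C. $\square$

Below, $c_1>0$ is a small absolute constant and $c_2$ is a large one. Both theorems hold for every realized sequence of associations, so they cover random, adaptive and data-aware rules.

**Theorem 2.** *For all $C\ge2$ and $L,\kappa>0$, there is an instance of dimension $(C+1)(C+2)/2$ that satisfies Assumption 1 with $\sigma=\Delta=0$, has convex $F$, and has the following property. For every system satisfying Assumption 2 and (4), and every run whose association changes at most $Q-1$ times, if*
$$\theta\le\frac{c_1\chi\gamma}{C},\qquad \frac RQ\ge\frac{c_2C^2}{\chi}\cdot\frac\gamma{\theta^2},$$
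*then*
$$\mathcal E\ge c_1\chi^2\,\frac{\theta^2\kappa^2}{\gamma^2}. \tag{6}$$

*Proof.* See Appendix D. $\square$

A larger instance reduces the factor $C^2$ to $\log C$.

**Theorem 3.** *For all $C\ge2$ and $L,\kappa>0$, there is an instance of dimension $C+2^{C+1}$ that satisfies Assumption 1 with $\sigma=\Delta=0$, has convex $F$, and has the following property. For every system satisfying Assumption 2 and (4), there is $\theta_0=\theta_0(C,W,\tau_1,\tau_2)>0$ such that (6) holds for every run with period $\rho$ whenever*
$$\theta\le\theta_0,\qquad \min\{\rho,R\}\ge\frac{c_2\log C}{\chi}\cdot\frac\gamma{\theta^2}. \tag{7}$$

*Proof.* See Appendix E. $\square$

*Remark 2.* Neither instance depends on the learning rate, the aggregation periods, the topology or the association. When $\chi=\Omega(1)$, Theorem 2 with $Q=1$ shows that no choice of fixed clusters improves the order of the non-IID term in [1, Theorem 1] at small learning rates. For the same topologies, the periods in (2) and (7) differ by $O(\log C)$.

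*Remark 3.* Take $D=2$, $W=\mathbf 1\mathbf 1^T/2$ and $\tau_1=1$, so that $\gamma=\chi=1$. For a uniformly random grouping, $\sigma=\Delta=0$ and $\theta\le1/(2\sqrt6)$, Theorem 2 of [5] asserts that
$$\mathbb E\,\mathcal E\le40\theta^2\kappa^2\Big(\frac1{C-1}+\frac1{\tau^2}\Big).$$
For large $C$ and $\tau$, this contradicts (6) once $\theta$ is small and $R$ is large. The fixed-model calculation in [5, Lemma 1] is unaffected. So is [5, Theorem 1], which assumes a bound on the inter-cluster dissimilarity at all models.

## IV. Training Latency

Fix a system satisfying Assumption 2 and (4), fix $L,\Delta,\kappa>0$, and let $\sigma=0$. Call $(R,\rho)$ *feasible* if some learning rate and some association rule of period $\rho$ give $\mathbb E\,\mathcal E\le\varepsilon^2$ on all instances of all dimensions. The rule may inspect the instance, while the learning rate is common to all instances. Put
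$$N=\frac{L\Delta}{\varepsilon^2},\qquad R_{\rm fix}=\frac{N\kappa}{\gamma\varepsilon},\qquad R_{\rm mix}=\frac{N\kappa}\varepsilon\sqrt{\Psi(\infty)+\frac{(\tau_1-1)^2}{\tau^2}}.$$

**Corollary 1.** *There are absolute constants $c_3,c_4>0$ such that the following hold for all sufficiently small $\varepsilon$.*

1. *$(R,\infty)$ is feasible if $R\ge72R_{\rm fix}$, and infeasible if $R\le c_3\chi R_{\rm fix}$.*
2. *Let $51R_{\rm mix}\le R\le c_3\chi R_{\rm fix}$. Then $(R,\rho)$ is*
$$\text{feasible if }\ \rho\le\frac{\gamma R^2}{64N^2},\qquad\text{and infeasible if }\ \rho\ge\frac{c_4\log C}{\chi}\cdot\frac{\gamma R^2}{N^2}.$$

*Proof.* For feasibility, choose $\theta=4N/R$, which is at most $\gamma/4$ for small $\varepsilon$. The first term of (3) equals $\varepsilon^2/2$. The lower bounds on $R$ give $V\le\varepsilon^2/2$ in the respective settings of Lemma 1, and the bound on $\rho$ is (2).

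For the converse, first consider identical one-dimensional losses. The loss $Lw^2/2$ excludes $\eta>2/L$. A loss that decreases by $\Delta/2$ with slope $2\varepsilon$, and then flattens smoothly, excludes $4\varepsilon^2\eta K\le\Delta/2$. Feasibility therefore requires $N/(8R)\le\theta\le2\tau$. In particular, $R\to\infty$ as $\varepsilon\to0$.

Let $\theta_1=\min\{N/(8R),\theta_0\}$, and apply Theorem 3 with the smaller smoothness constant $L\theta_1/\theta$. If $R\le c_3\chi R_{\rm fix}$ with $c_3$ and $\varepsilon$ small, the resulting bound (6) exceeds $\varepsilon^2$. The length required in (7) is
$$\rho_0=\frac{c_2\gamma\log C}{\chi\theta_1^2}.$$
It is $o(R)$ because $R\to\infty$ and $R/N^2=O(\varepsilon)$. Thus every $\rho\ge\rho_0$ is infeasible. In part 2, $R/N\to\infty$, so $\theta_1=N/(8R)$ and $\rho_0$ has the stated form. $\square$

*Remark 4.* In the range of part 2 and for $\chi=\Omega(1)$, the least number $Q=\lceil R/\rho\rceil$ of associations satisfies
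$$R\,Q\asymp\frac{L^2\Delta^2}{\gamma\,\varepsilon^4}$$
up to a factor $O(\log C)$. Hence $Q$ has order $\varepsilon^{-1}$ while $R$ has order $\varepsilon^{-3}$.

*Remark 5.* In the latency model of [1], every round takes the same time once $\tau_1,\tau_2,\alpha$ are fixed. Any fixed cost per regrouping therefore adds only an $O(\varepsilon^2)$ fraction to the latency. For these fixed hyper-parameters, regrouping improves the worst-case latency by a factor
$$\Omega(\chi R_{\rm fix}/R_{\rm mix})=\Omega\big(\chi\min\{\sqrt n,\tau_2/\gamma\}\big).$$

## V. Conclusions

With non-convex local losses, model averaging can steer training to models at which the current clusters disagree. On standard topologies and at small learning rates, this removes the worst-case benefit of every fixed clustering. Random regrouping every $\gamma/(4\theta^2)$ rounds restores the benefit, and this period is optimal up to $O(\log C)$.

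The lower bounds concern plain model averaging with a constant learning rate and the time-averaged error. They do not apply to methods with gradient correction, such as [15]. Theorem 3 uses exponential dimension and a non-explicit $\theta_0$, and we have not shown that the factor $\Psi(\rho)$ in Theorem 1 is optimal. Random regrouping also assumes that any client can join any server. The threshold under coverage constraints remains open.

## Appendix

### A. Notations

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|X\|_{\rm rms}$ is the root mean square of the row norms. For a sequence of matrices, vectors or scalars, put
$$[\![X]\!]^2=\frac1K\sum_{k<K}\mathbb E\|X_k\|_{\rm rms}^2.$$
We use the convention $0^0=1$.

Let $G_k$ have the clients' stochastic gradients as rows, and let $H(w)$ have rows $\nabla F_i(w)-\nabla F(w)$. Then
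$$\|H(w)\|_{\rm rms}\le\kappa,\qquad \|H(w)-H(w')\|_{\rm rms}\le L\|w-w'\|.$$
Let $Y_k$ contain the $D$ cluster means minus $u_k$. Let $Z_k$ contain the client models minus their cluster means. Then $e_k^2=\|Y_k\|_{\rm rms}^2+\|Z_k\|_{\rm rms}^2$.

Regrouping takes place when $Z_k=0$ and leaves $Y_k$ unchanged. Writing $m(s,k)=\lfloor k/\tau\rfloor-\lfloor s/\tau\rfloor$, we therefore have
$$Y_k=(\mathcal LG)_k:=-\eta\sum_{s<k}W^{m(s,k)}\mathcal A_sG_s,\qquad Z_k=-\eta\sum_{s=\tau_1\lfloor k/\tau_1\rfloor}^{k-1}(I-\Pi)G_s. \tag{8}$$
Here $\mathcal A_s$ takes cluster means under the association at time $s$ and subtracts the global mean. It does not increase $\|\cdot\|_{\rm rms}$.

### B. Proof of Lemma 1

The kernel $\lambda_j^{m(s,k)}$, $s<k$, has row and column sums at most $\tau/\gamma_j$. By the Schur test,
$$L[\![\mathcal LX]\!]\le h[\![X]\!] \tag{9}$$
for every input $X$.

Let $\underline k$ be the first iteration of the regrouping period that contains $k$. Decompose
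$$G_k=\mathbf 1\nabla F(u_k)^T+H(u_{\underline k})+\big(H(u_k)-H(u_{\underline k})\big)+U_k+\Xi_k,$$
where $\Xi_k$ is the gradient noise and $\|U_k\|_{\rm rms}\le Le_k$. The first term contributes nothing to (8), and (9) gives $L[\![\mathcal LU]\!]\le hL[\![e]\!]$. We treat the other three terms in turn. Let $x_2,\dots,x_D$ be orthonormal eigenvectors of $W$ that are orthogonal to $\mathbf 1$.

*1) Noise.* The vectors $x_j^T\mathcal A_s\Xi_s$ are martingale differences with second moment at most $\sigma^2/n$. Hence
$$[\![\mathcal L\Xi]\!]^2\le\frac{\eta^2}D\sum_{j\ge2}\frac\tau{\gamma_j}\frac{\sigma^2}n=\eta^2\tau\sigma^2\Psi(1).$$

*2) Frozen heterogeneity.* During period $t$, the input to mode $j$ is the constant vector $\xi_{t,j}=x_j^T\mathcal A_{\underline k}H(u_{\underline k})$. The model $u_{\underline k}$ is determined before the association is drawn.

If vectors $H_i$ sum to zero, scalars $b_i$ sum to zero, and $\pi$ is a uniform permutation, then $\sum_ib_iH_{\pi(i)}$ has mean zero and second moment $\|b\|^2\sum_i\|H_i\|^2/(C-1)$. Here $\|b\|^2=1/n$. Thus the $\xi_{t,j}$ are martingale differences in $t$, with second moment at most $2\kappa^2/n$.

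In (8), the coefficients of the $-\eta\xi_{t,j}$ are deterministic and nonnegative. Each is at most $\tau\min\{\rho,1/\gamma_j\}$, and their sum over $t$ is at most $\tau/\gamma_j$. Therefore
$$[\![\mathcal LH(u_{\underline k})]\!]^2\le2\eta^2\tau^2\kappa^2\Psi(\rho).$$

*3) Movement within a period.* The mean stochastic gradient is $d_k$ plus a martingale difference of variance at most $\sigma^2/C$. Hence
$$[\![u_k-u_{\underline k}]\!]\le\eta\rho\tau[\![d]\!]+\eta\sigma\sqrt{\rho\tau/C}.$$
Condition (2) says that $h\le1/4$ and $h\theta\rho\le1/4$. By (9), this term contributes to $L[\![Y]\!]$ at most
$$h\theta\rho[\![d]\!]+h\eta L\sigma\sqrt{\rho\tau/C}\le\tfrac14[\![d]\!]+\tfrac14\sqrt{\eta L\sigma^2/C}.$$

The sum defining $Z_k$ has at most $\tau_1-1$ terms, so
$$L[\![Z]\!]\le hL[\![e]\!]+\eta L(\tau_1-1)\kappa+\eta L\sigma\sqrt{\tau_1-1}.$$
Adding these bounds gives $L[\![e]\!]\le2hL[\![e]\!]+\frac14[\![d]\!]+\mathcal N$, where
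$$\mathcal N=\eta L\Big(\sigma\sqrt{\tau\Psi(1)}+\tau\kappa\sqrt{2\Psi(\rho)}+(\tau_1-1)\kappa+\sigma\sqrt{\tau_1-1}\Big)+\tfrac14\sqrt{\eta L\sigma^2/C}.$$
Thus $L^2[\![e]\!]^2\le\frac12[\![d]\!]^2+8\mathcal N^2$. Bounding $\mathcal N^2$ by five times the sum of the squares of its five terms proves the first claim.

For general associations, replace steps 2 and 3 by $L[\![\mathcal LH(u_k)]\!]\le h\kappa$, which follows from (9). $\square$

### C. Proof of Lemma 2

We first record the properties
$$0\preceq A_a\preceq\frac IC,\quad A_a\mathbf 1=0,\quad \frac1{4C}\le\operatorname{tr}A_a\le1,\quad \max_{s\in\{\pm1\}^C}s^TA_as\ge\frac\chi4. \tag{10}$$
The matrices in the definition of $A_a$ commute and are positive semidefinite. The largest eigenvalue of $CA_a$ is $\gamma(\tau-1)/(2\tau)+\lambda_2$, which lies in $[1/4,1]$ by (4). It is attained at $(x_{a(i)})_i$ whenever $Wx=\lambda_2x$.

Choose such an $x$ with $\|x\|_\infty=1$ and $\|x\|^2=\chi D$. The quadratic form of $A_a$ is then at least $\chi/4$ at a point of $[-1,1]^C$. By convexity, the same holds at a vertex.

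*Part (i).* All gradients are bounded, so (8) gives $e_k=O(h)$. The losses are $O(1)$-smooth, and hence
$$u_{k+1}=u_k-\eta\nabla F(u_k)+O(\eta h).$$
For some constant $c$, the distance $t_k=\operatorname{dist}(u_{k,b},\mathcal K_b)$ thus satisfies
$$t_{k+1}\le t_k-\eta\varphi_b'(t_k)+c\eta h.$$
For small $h$, the right side is nondecreasing in $t_k$ and has a fixed point at which $\varphi_b'=ch$. Since $t_0=0$, the sequence never exceeds that point. This proves (i).

*Part (ii).* Write $u=u_{r\tau}$ and $k=r\tau+j$ with $0\le j<\tau$. Let $E_k$ have rows $w_k^{(i)}-u_k$. By (i),
$$\|(I-J)G_s-H(u)\|_{\rm rms}=O(h+\eta|s-r\tau|).$$
Unroll the recursion for $E_k$ back to round $r-m$. The initial deviation contributes $O(h\lambda_2^m)$. Replacing every $(I-J)G_s$ by $H(u)$ costs $O(h^2)$, because
$$\sum_{s<k}\lambda_2^{m(s,k)}\le\frac\tau\gamma,\qquad \sum_{s<k}\lambda_2^{m(s,k)}|s-r\tau|\le\frac{\tau^2}{\gamma^2}.$$
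Extending this constant input and the association $a$ to the infinite past costs another $O(h\lambda_2^m)$. Consequently,
$$\|E_k+\eta B_jH(u)\|_{\rm rms}=O(h^2+h\lambda_2^m),$$
where
$$B_j=(j\bmod\tau_1)(I-\Pi)+j(\Pi-J)+\tau\sum_{l\ge1}\hat W^l.$$

Put $\tilde q_i=F_i-F$. These functions sum to zero, so Taylor's theorem and (i) give
$$\frac1C\sum_i\nabla\tilde q_i(w_k^{(i)})=-\frac\eta C\sum_{i,l}(B_j)_{il}\nabla^2\tilde q_i(u)\nabla\tilde q_l(u)+O(h^2+h\lambda_2^m).$$
We have $\frac{\eta^2}C\sum_jB_j=\theta hA_a$. Also, since $A_a$ is symmetric and $A_a\mathbf 1=0$,
$$\nabla\Phi_a=\sum_{i,l}(A_a)_{il}\nabla^2\tilde q_i\nabla\tilde q_l.$$
Summing the mean updates over $j$ proves (5). The last formula and $\|A_a\|_{\rm op}\le1/C$ give the Lipschitz bound. $\square$

### D. Proof of Theorem 2

*1) Normalization.* In this proof and the next, we construct a wall instance whose smoothness and dissimilarity are at most an absolute constant $L_0$. Replacing $F_i(w)$ by $\frac{\kappa^2}{LL_0}F_i(Lw/\kappa)$ then gives Assumption 1. A run on the scaled instance is a run on the original one with learning rate $\eta L/L_0$, with gradients multiplied by $\kappa/L_0$. It therefore suffices to prove $\mathcal E=\Omega(\chi^2h^2)$ in the normalization of Lemma 2. Put $\delta=\theta h$.

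We use three auxiliary functions.

- $\varphi_0(t)=\sqrt{1+t^2}$.
- $\varphi$ is the smooth function that vanishes for $t\le0$ and has $\varphi''(t)=e^{-t-1/t}$ for $t>0$.
- $\operatorname{cl}(x)$ is $x$ times a fixed smooth cutoff of $\|x\|$ with values in $[0,1]$. It equals $x$ for $\|x\|\le3$ and zero for $\|x\|\ge4$. Its derivatives are bounded independently of the dimension.

We also need a smooth extension of the matrix square root. Choose a Schwartz function $\psi$ with $\psi(x)=e^{-x}$ for $x\ge0$. For symmetric $S$, set
$$\Gamma(S)=\frac1{2\sqrt\pi}\int_0^\infty\big(I-e^{-t}\psi(tS)\big)t^{-3/2}\,dt.$$
Then $\Gamma(S)=(I+S)^{1/2}$ for $S\succeq0$. By Duhamel's formula, the $j$-th derivative of $S\mapsto e^{\mathrm i\xi S}$ has norm at most $|\xi|^j$ with respect to the Frobenius norm. Fourier inversion then bounds that of $S\mapsto\psi(tS)$ by $O(t^j)$. Hence the first three derivatives of $\Gamma$ are bounded by absolute constants.

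*2) The instance.* Let $w=(p,S,v)$, where $p\in\mathbb R^C$, $S$ is a symmetric $C\times C$ matrix, and $v\in\mathbb R$. Start at $(0,0,1)$. Let
$$\mathcal K=\{S\succeq0:S_{ii}\le1\text{ for all }i\},$$
a semidefinite relaxation of the sign patterns in the spirit of [16]. Every $S\in\mathcal K$ has $\|S\|\le C$. With $\Gamma_i$ denoting the $i$-th column, define
$$F=\varphi_0(\|p\|)+\varphi_0(\operatorname{dist}(S,\mathcal K))+\varphi(\operatorname{dist}(v,[1,2])),$$
$$q_i=\operatorname{cl}(v)\,\big\langle\operatorname{cl}(p),\operatorname{cl}(\Gamma_i(S))\big\rangle.$$
All constants in Lemma 2 are absolute for this instance.

For $p=0$, $S\in\mathcal K$ and $|v|<3$, we have $\nabla q_i=(v\Gamma_i(S),0,0)$. Therefore
$$\Phi_a(0,S,v)=\frac{v^2}2\langle A_a,I+S\rangle.$$
Since $\mathcal K$ is the closure of its interior, this formula also determines the derivatives in $S$ and $v$ on $\mathcal K$.

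Write $u_{r\tau}=(p_r,S_r,v_r)$. By Lemma 2(i), $\|p_r\|$ and $\operatorname{dist}(S_r,\mathcal K)$ are $O(h)$, and $v_r\in[1/2,5/2]$ for small $h$. With $\pi_r=v_r\langle A_a,I+S_r\rangle\ge0$, it follows that
$$\nabla_S\Phi_a(u_{r\tau})=\tfrac12v_r^2A_a+O(h),\qquad \partial_v\Phi_a(u_{r\tau})=\pi_r+O(h).$$

*3) The matrix adapts to the clusters.* Consider $R'$ consecutive rounds with the same association $a$. By (10), some $S^*=ss^T\in\mathcal K$ has $\langle A_a,S^*\rangle\ge\chi/4$.

Convexity gives $\langle\nabla_SF(w),S-S^*\rangle\ge0$ at every client's model $w$. During round $r$, both $\nabla_SF(w)$ and $S-S_r$ have root mean square $O(h)$ over the clients. Thus the $S$-block of $f_k$ has inner product at least $-O(h^2)$ with $S_r-S^*$.

Also, $\|S_{r+1}-S_r\|=O(\delta)$. Let $m$ count rounds since the start of the interval. Then (5) gives
$$\|S_{r+1}-S^*\|^2\le\|S_r-S^*\|^2-\delta v_r^2\langle A_a,S^*-S_r\rangle+O\big(C\delta(h+\lambda_2^m)\big).$$
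Here $v_r^2\langle A_a,S^*\rangle\ge\chi/16$ and $v_r^2\langle A_a,S_r\rangle\le\frac52\pi_r$. Summing, and using $\delta\sum_m\lambda_2^m\le h^2$, we obtain
$$\delta\sum_r\pi_r\ge\frac{\delta\chi R'}{40}-O(C^2+C\delta hR'). \tag{11}$$

*4) The global gradient balances the drift.* The $v$-part of $F$ has a bounded third derivative, and the client deviations have mean zero. So the $v$-block of $f_k$ is $\partial_vF(u_k)+O(h^2)$. Since $v_r$ is bounded, summing the $v$-block of (5) over the interval gives
$$\eta\sum_k\partial_vF(u_k)\ge\delta\sum_r\pi_r-O(1+\delta hR').$$
Insert (11), add over the at most $Q$ intervals, and divide by $\eta K=\theta R$:
$$\frac1K\sum_{k<K}\partial_vF(u_k)\ge h\Big(\frac\chi{40}-O(Ch)-O\Big(\frac{C^2Q}{\delta R}\Big)\Big).$$
The hypotheses make the right side at least $\chi h/80$. Jensen's inequality completes the proof. $\square$

### E. Proof of Theorem 3

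We keep the normalization and auxiliary functions of Appendix D. The instance has two blocks with one coordinate per sign pattern. A small block selects patterns that fit the current clusters in constant rescaled time. A large block then amplifies them in time $O(\log C/\chi)$.

*1) The instance.* Let $w=(p,\beta y,z)$, where $\beta=1/(100C^3)$, $p\in\mathbb R^C$, and $y,z$ are indexed by $s\in\{\pm1\}^C$. Start at $w=0$. Let $b$ be the unit vector with all entries $2^{-C/2}$. Define
$$\Sigma(y,z)=\frac1C\sum_s\operatorname{cl}(y)_s^2\,ss^T+2\beta\,\langle\operatorname{cl}(y)+b,\operatorname{cl}(z)+b\rangle I,$$
$$F=\varphi_0(\|p\|)+\beta^2\varphi(\|y\|-1)+\varphi(\|z\|-1),$$
$$q_i=p_i+\beta\Big\langle\operatorname{cl}(p/\beta),\big((I+\beta\Sigma)^{1/2}-I\big)_i\Big\rangle+\frac12\sum_ss_i\operatorname{cl}(z)_s^2.$$

The map $\Sigma$ and its first three derivatives are bounded by absolute constants, and $\|\beta\Sigma\|\le1/2$. By the power series of the square root, the middle term of $q_i$ is $\beta^2$ times a function of $(p/\beta,y,z)$ whose first three derivatives have absolute bounds. Hence the first two derivatives of $q_i$ with respect to $w$ have absolute bounds, as the normalization requires. The third derivative is $O(1/\beta)$. In step 2 and in the limit of step 3, implied constants may depend on $C$.

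*2) Mean dynamics.* Fix $a$ and put
$$\nu_s=s^TA_as\in[0,1],\quad \Lambda=\operatorname{diag}(\nu_s),\quad \mu=\operatorname{tr}A_a,\quad \ell=\frac1{\beta C}=100C^2.$$
By (10), $\mu\in[1/(4C),1]$ and $\nu_*:=\max_s\nu_s\ge\chi/4\ge1/(4C)$.

At $p=0$ and $\|y\|,\|z\|<3$, the three blocks of $\nabla q_i$ are $((I+\beta\Sigma)^{1/2})_i$, $0$ and $(s_iz_s)_s$. Thus
$$\Phi_a=\frac\mu2+\frac\beta{2C}\langle y,\Lambda y\rangle+\beta^2\mu\langle y+b,z+b\rangle+\frac12\langle z,\Lambda z\rangle.$$

Here $F$ has a bounded third derivative, so $f_k=\nabla F(u_{r\tau})+O(h^2)$ during round $r$. By Lemma 2(i), the mean model has $p=O(h)$, and $\|y\|,\|z\|\le1+o(1)$ uniformly as $h\to0$. Equation (5) becomes
$$\begin{aligned}
y_{r+1}-y_r&=\delta\big[\ell\Lambda y_r+\mu(z_r+b)-\omega_r^yy_r+O(h+\lambda_2^m)\big],\\
z_{r+1}-z_r&=\delta\big[\Lambda z_r+\beta^2\mu(y_r+b)-\omega_r^zz_r+O(h+\lambda_2^m)\big].
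\end{aligned} \tag{12}$$
The scalars $\omega_r^y,\omega_r^z$ come from the radial terms of $F$. They are nonnegative and $O(1)$, and each vanishes when its block has norm at most one. When $\|z_r\|>1$, we have $\omega_r^z=\varphi'(\|z_r\|-1)/(h\|z_r\|)$. Hence, throughout round $r$,
$$\|\nabla F(u_k)\|\ge h\omega_r^z-O(h^2). \tag{13}$$

*3) Reduction to one window.* Let $T=c\log C/\chi$ for a large absolute constant $c$. A *window* is an interval of $R'$ rounds with a fixed association and $\delta R'\in[T,3T]$.

**Claim.** *For small enough $h$, every window that starts with $y,z\ge0$ entrywise also ends with $y,z\ge0$, and the average of $\|\nabla F(u_k)\|$ over it is at least $\chi h/32$.*

Suppose that the claim fails along a sequence $h\to0$. Interpolate (12) with time step $\delta$. The paths are uniformly bounded and Lipschitz, and the accumulated errors are $O(Th+h^2)$.

Pass to a subsequence on which the association is fixed, the lengths converge to some $t_*\in[T,3T]$, the paths converge uniformly, and $\omega^y,\omega^z$ converge weak-$*$. Almost everywhere on $[0,t_*]$, the limit satisfies
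$$\dot y=\ell\Lambda y+\mu(z+b)-\omega^yy,\qquad \dot z=\Lambda z+\beta^2\mu(y+b)-\omega^zz. \tag{14}$$
Both paths stay in the unit ball, and each multiplier vanishes when its path is in the interior. At almost every time when a path is on the sphere, its norm has zero derivative. Therefore
$$0\le\omega^y\le\ell\langle y,\Lambda y\rangle+2,\qquad 0\le\omega^z\le2,\qquad \|\dot y\|\le4\ell.$$
Given the multipliers, (14) is a linear system with nonnegative off-diagonal coefficients and strictly positive forcing. All coordinates are thus strictly positive for $t>0$.

*4) Selection.* Let $\mathcal G=\{s:\nu_s\ge\nu_*/2\}$, and let $y_{\mathcal G}$ be $y$ with the coordinates outside $\mathcal G$ set to zero. Suppose that $\|y_{\mathcal G}\|\le1/2$ throughout $[0,1]$. Then $\omega^y\le\frac34\ell\nu_*+2$. A coordinate with $\nu_s=\nu_*$ satisfies
$$\dot y_s\ge\Big(\frac{\ell\nu_*}4-2\Big)y_s+\mu2^{-C/2}\ge4Cy_s+\frac{2^{-C/2}}{4C}.$$
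This gives $y_s(1)\ge2^{-C/2}(e^{4C}-1)/(16C^2)>1$, which is impossible.

So $\|y_{\mathcal G}(t_1)\|>1/2$ for some $t_1\le1$. Put $x=y_{\mathcal G}(t_1)/\|y_{\mathcal G}(t_1)\|$. Then $\langle x,y\rangle\ge1/4$ on $[t_1,t_2]$, where $t_2=t_1+1/(16\ell)\le2$.

*5) Amplification.* The vector $x$ is nonnegative and supported on $\mathcal G$. By (14), $\xi=\langle x,z\rangle$ satisfies
$$\dot\xi\ge(\nu_*/2-\omega^z)\xi+\beta^2\mu\langle x,y\rangle.$$
Integrating over $[t_1,t_2]$ gives $\xi(t_2)\ge\beta^2\mu/(128\ell)$, which is at least an absolute constant times $C^{-9}$. On $[t_2,t_*]$ we have $(\log\xi)'\ge\chi/8-\omega^z$. Since $\xi\le1$,
$$\int_0^{t_*}\omega^z\,dt\ge\frac\chi8(t_*-2)-\log\frac1{\xi(t_2)}\ge\frac{\chi t_*}{16},$$
provided that the constant in $T$ is large enough.

This inequality, (13), and the strict positivity at $t_*$ show that both conclusions of the claim hold eventually along the subsequence. The contradiction proves the claim.

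*6) Conclusion.* Any period with at least $\lceil T/\delta\rceil$ rounds can be split into windows of between $\lceil T/\delta\rceil$ and $2\lceil T/\delta\rceil$ rounds. By (7), every period is this long except possibly an incomplete last one. The long periods cover at least half of the run.

The run starts with $y=z=0$, so the claim applies to these windows in succession. Hence
$$\frac1K\sum_{k<K}\|\nabla F(u_k)\|\ge\frac{\chi h}{64}.$$
Jensen's inequality and rescaling give (6). $\square$
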